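# Asynchronous Adaptation and Learning over Networks: A Short Proof of the Comparison Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed compared four stochastic-gradient implementations: distributed and centralized, each in synchronous and asynchronous mode. They showed that the four converge at nearly the same rate, that a network matches its centralized counterpart in mean-square-deviation (MSD), and that asynchrony raises the MSD by an amount of the order of the step-size parameter $\nu$. We give a short, self-contained proof under the same assumptions. The combination step moves the error cross-covariances by a fixed Markov chain on pairs of agents. Averaging against the stationary law of this chain gives two exact identities, which yield both the MSD and the rates. The proof needs no long-term model, block Kronecker calculus, low-rank approximation, or Jordan form. It also sharpens the remainders in the rates from $O(\nu^{1+1/N})$ and $O(\nu^{1+1/N^2})$ to $O(\nu^2)$, where $N$ is the number of agents.

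**Index Terms.** Diffusion adaptation, asynchronous networks, centralized solutions, mean-square-deviation, convergence rate, random stochastic matrices.

## I. Introduction

In [1]–[3], Zhao and Sayed studied diffusion networks with random step-sizes $\boldsymbol\mu_k(i)$ and random combination weights. Their model covers link failures, changing topologies, and agents that switch on and off. Its small parameter is

$$
\nu\triangleq\max_k\frac{\sqrt{\bar\mu_k^{(4)}}}{\bar\mu_k},\qquad \bar\mu_k^{(m)}\triangleq\mathbb E\,\boldsymbol\mu_k(i)^m,\qquad \bar\mu_k\triangleq\bar\mu_k^{(1)}. \tag{1}
$$

After treating stability in [1] and steady-state performance in [2], they addressed two questions in [3]:

1. What does a network lose by operating asynchronously?
2. What does it lose by having no fusion center?

Their answer, which we call the *comparison theorem*, is shown in Table I. The symbols are defined in Section II.

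**Table I. Rates and MSD of the four implementations**

| | Sync. distributed | Async. distributed | Sync. centralized | Async. centralized |
|---|---|---|---|---|
| Combination matrix | $\bar A$ | $\boldsymbol A_i$ | $\bar p\mathbb 1^{\mathsf T}$ | $\boldsymbol\pi_i\mathbb 1^{\mathsf T}$ |
| Step-sizes | $\bar\mu_k$ | $\boldsymbol\mu_k(i)$ | $\bar\mu_k$ | $\boldsymbol\mu_k(i)$ |
| Mean rate | $\rho_o+O(\nu^2)$ † | $\rho_o+O(\nu^2)$ † | $\rho_o$ | $\rho_o$ |
| Mean-square rate | $\rho_o^2+O(\nu^2)$ † | $\rho_o^2+O(\nu^2)$ ‡ | $\rho_o^2$ | $\rho_o^2+O(\nu^2)$ |
| MSD, up to $O(\nu^{1+\gamma_o})$ | $\frac14\mathrm{Tr}(H^{-1}R_{\rm sync})$ | $\frac14\mathrm{Tr}(H^{-1}R_{\rm async})$ | $\frac14\mathrm{Tr}(H^{-1}R_{\rm sync})$ | $\frac14\mathrm{Tr}(H^{-1}R_{\rm async})$ |

*In [3], the remainder is $O(\nu^{1+1/N})$ at † and $O(\nu^{1+1/N^2})$ at ‡. The other entries are the same.*

The original proof runs through all three parts. It replaces the error recursion by a linear long-term model and bounds the gap between the two. It then block-vectorizes the covariance recursion and finds a low-rank approximation to the inverse of a matrix of order $4M^2N^2$. The rates come from Jordan decompositions rescaled by fractional powers of $\nu$. The centralized solution receives a further analysis of its own.

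We prove the whole table from one observation. A random combination matrix generally preserves no fixed weighted average of the *iterates*, but it exactly preserves a fixed weighted average of their *second moments*. We therefore split the second moments into this average and a deviation (Lemma 3). Applied to the original nonlinear recursion, the splitting reduces the MSD to scalar recursions. Applied to an eigenvector, it gives the mean-square rate. The mean rate and the other three implementations are special cases.

We know of no other complete proof of the comparison theorem. The survey [4] refers to [1]–[3] for derivations, and long-term models and Jordan decompositions [5] remain in use in recent analyses of diffusion strategies [6], [7]. The closest alternative approaches concern different settings. Chen and Sayed [8] split the iterates into a centroid and a residual, for fixed combination matrices. Morral, Bianchi, and Fort [9] allow random matrices and prove a central limit theorem, for decreasing deterministic step-sizes. Versini, Mangold, and Dieuleveut [10] expand the stationary variance for a constant step-size and a fixed symmetric matrix.

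Several ingredients are borrowed. The role of the Perron eigenvector of $\mathbb E(\boldsymbol A_i\otimes\boldsymbol A_i)$ is known from randomized consensus [11], [12], and this vector underlies the low-rank approximation in [2]. The view of a fusion center as a fully connected network, and the matrix products in Lemma 1, are taken from [3]. Lemma 2 shortens the stability arguments of [1], [5]. Following eigenvalues along a path of matrices is the classical device behind Gershgorin's counting theorem. Our contribution is to apply the splitting directly to the second moments of the nonlinear recursion, and to reuse it along a path from the fusion center to the network. No result of [1]–[12] is assumed.

Boldface letters denote random quantities, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. Statements and brief proofs appear in the body of the paper, and three calculations are placed in the appendices.

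## II. Network and Batch Solutions

### A. Four Implementations in One Form

Agents $k=1,\dots,N$ have costs $J_k:\mathbb C^M\to\mathbb R$ and run the diffusion strategy

$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\boldsymbol\mu_k(i)\widehat{\nabla_{w^*}J_k}(\boldsymbol w_{k,i-1}),\qquad
\boldsymbol w_{k,i}=\sum_{\ell}\boldsymbol a_{\ell k}(i)\,\boldsymbol\psi_{\ell,i}. \tag{2}
$$

The matrix $\boldsymbol A_i=[\boldsymbol a_{\ell k}(i)]$ is left-stochastic, meaning that its columns are probability vectors. The centralized (batch) solution uses a random probability vector $\boldsymbol\pi_i$ of fusion coefficients:

$$
\boldsymbol w_{c,i}=\boldsymbol w_{c,i-1}-\sum_k\boldsymbol\pi_k(i)\boldsymbol\mu_k(i)\widehat{\nabla_{w^*}J_k}(\boldsymbol w_{c,i-1}). \tag{3}
$$

This is (2) with $\boldsymbol A_i=\boldsymbol\pi_i\mathbb 1^{\mathsf T}$ and a common initial iterate. The synchronous versions replace the step-sizes and weights by their means. Hence all four implementations are instances of (2).

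### B. Cost, Noise, and Asynchronous Models

We use the model of [1]–[3]. For $w\in\mathbb C^M$, let $\underline w\in\mathbb C^{2M}$ be $w$ stacked on its complex conjugate. Define the extended errors

$$
\boldsymbol x_{k,i}\triangleq\underline w^o-\underline{\boldsymbol w}_{k,i},\qquad \boldsymbol y_{k,i}\triangleq\underline w^o-\underline{\boldsymbol\psi}_{k,i},
$$

so that $\|\boldsymbol x_{k,i}\|^2=2\|w^o-\boldsymbol w_{k,i}\|^2$. Let $\boldsymbol v_{k,i}$ be the extended gradient noise, that is, the approximate gradient minus the true one. Let $\mathbb F_{i-1}$ be the history through time $i-1$.

**Assumption 1 (Costs).** The costs are twice differentiable and share the minimizer $w^o$. The Hermitian Hessian $\nabla^2_{\underline w\underline w^*}J_k$ has its eigenvalues in $[\lambda_k,\Lambda_k]$ everywhere, with $\lambda_k>0$. It is locally Lipschitz at $w^o$, where its value is denoted by $H_k$.

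**Assumption 2 (Gradient noise).** Given $\mathbb F_{i-1}$, the $\boldsymbol v_{k,i}$ have zero mean, are uncorrelated across agents, and satisfy

$$
\mathbb E[\|\boldsymbol v_{k,i}\|^4\mid\mathbb F_{i-1}]\le\alpha^2\|\boldsymbol x_{k,i-1}\|^4+4\sigma_v^4, \tag{4}
$$

$$
\big\|\mathbb E[\boldsymbol v_{k,i}\boldsymbol v_{k,i}^*\mid\mathbb F_{i-1}]-R_{k,i}\big\|\le\kappa_v\Big(\sum_\ell\|\boldsymbol x_{\ell,i-1}\|^2\Big)^{\gamma_v/2}. \tag{5}
$$

Here $0<\gamma_v\le4$, and the noise covariances $R_{k,i}$ at $w^o$ converge to limits $R_k$. We set $\gamma_o\triangleq\frac12\min\{1,\gamma_v\}$.

**Assumption 3 (Asynchronous model).**

1. The step-sizes are nonnegative and bounded. Their means, covariances, and fourth moments do not depend on $i$. The means are positive, and $\bar\mu\triangleq\max_k\bar\mu_k\le\kappa\min_k\bar\mu_k$.
2. The matrices $\bar A\triangleq\mathbb E\boldsymbol A_i$ and $\bar A_2\triangleq\mathbb E(\boldsymbol A_i\otimes\boldsymbol A_i)$ do not depend on $i$.
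3. The step-size vector at time $i$, the matrix $\boldsymbol A_i$, and the pair $(\mathbb F_{i-1},\{\boldsymbol v_{k,i}\}_k)$ are mutually independent. The initial iterates have finite fourth moments.

Let $\boldsymbol H_{k,i-1}$ be the average of the Hessian over the segment from $w^o$ to $\boldsymbol w_{k,i-1}$. Then (2) becomes

$$
\boldsymbol y_{k,i}=(I-\boldsymbol\mu_k(i)\boldsymbol H_{k,i-1})\boldsymbol x_{k,i-1}+\boldsymbol\mu_k(i)\boldsymbol v_{k,i},\qquad
\boldsymbol x_{k,i}=\sum_\ell\boldsymbol a_{\ell k}(i)\boldsymbol y_{\ell,i}. \tag{6}
$$

Because the Hessian is bounded, its Lipschitz bound at $w^o$ holds globally with a larger constant $\tau$. Hence

$$
\|\boldsymbol H_{k,i-1}-H_k\|\le\tau\|\boldsymbol x_{k,i-1}\|. \tag{7}
$$

By the Cauchy–Schwarz inequality, $\bar\mu_k^2\le\bar\mu_k^{(2)}\le(\bar\mu_k^{(4)})^{1/2}\le\nu\bar\mu_k$, and so

$$
\bar\mu\le\nu,\qquad \mathbb E[\boldsymbol\mu_k(i)\boldsymbol\mu_\ell(i)]\le\bar\mu\nu. \tag{8}
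$$

The constants in $O(\cdot)$, and the threshold meant by "small $\nu$", depend only on $M$, $N$, $\kappa$, $\bar A_2$, and the data in Assumptions 1 and 2. For a time-dependent quantity, $O(\cdot)$ bounds the limit superior of its norm as $i\to\infty$.

The MSD of agent $k$ is $\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2$, understood in this steady-state sense. The rates are defined, as in [3], from the linearization of (6) at $w^o$:

$$
\boldsymbol{\mathcal B}_i\triangleq(\boldsymbol A_i^{\mathsf T}\otimes I)\,\mathrm{diag}\{I-\boldsymbol\mu_k(i)H_k\},\qquad
\bar{\mathcal B}\triangleq\mathbb E\boldsymbol{\mathcal B}_i,\qquad
\mathcal FX\triangleq\mathbb E[\boldsymbol{\mathcal B}_iX\boldsymbol{\mathcal B}_i^*].
$$

The *mean rate* is $\rho(\bar{\mathcal B})$ and the *mean-square rate* is $\rho(\mathcal F)$. The matrix called $\mathcal F$ in [2], [3] represents the adjoint of this map and has the same spectral radius. For (3), the rates are those of $\bar B\triangleq\mathbb E\boldsymbol B_i$ and $FZ\triangleq\mathbb E[\boldsymbol B_iZ\boldsymbol B_i^*]$, where $\boldsymbol B_i\triangleq I-\sum_k\boldsymbol\pi_k(i)\boldsymbol\mu_k(i)H_k$.

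### C. Perron Weights and the Main Result

We call a network *mixing* if $\bar A_2^{\,j}\to p\mathbb 1^{\mathsf T}$ for some vector $p$. In that case $p$ is a probability vector and $\bar A_2p=p$. We arrange its entries into the $N\times N$ matrix $P=[p_{k\ell}]$. In [3], $\bar A_2$ is assumed primitive, which implies mixing, with $p>0$, by the Perron–Frobenius theorem.

**Lemma 1 (Perron weights as moments).** *For a mixing network, there is a random probability vector $\boldsymbol\pi$ such that*

$$
\mathbb E\boldsymbol\pi\boldsymbol\pi^{\mathsf T}=P,\qquad \bar p\triangleq\mathbb E\boldsymbol\pi=P\mathbb 1=P^{\mathsf T}\mathbb 1,\qquad \bar A^j\to\bar p\mathbb 1^{\mathsf T}. \tag{9}
$$

*Proof.* Let $\boldsymbol\phi_j$ be column $k$ of $\boldsymbol A_1\cdots\boldsymbol A_j$, which is a probability vector. By independence, $\mathbb E(\boldsymbol\phi_j\otimes\boldsymbol\phi_j)$ is a column of $\bar A_2^{\,j}$, so $\mathbb E\boldsymbol\phi_j\boldsymbol\phi_j^{\mathsf T}\to P$. The simplex is compact, so a subsequence of $\boldsymbol\phi_j$ converges in law to some $\boldsymbol\pi$, and $\mathbb E\boldsymbol\pi\boldsymbol\pi^{\mathsf T}=P$. Multiplying by $\mathbb 1$ gives the second relation. Finally, for every $k$, column $k$ of $\bar A^j$ equals $\mathbb E\boldsymbol\phi_j=(\mathbb E\boldsymbol\phi_j\boldsymbol\phi_j^{\mathsf T})\mathbb 1\to\bar p$. ∎

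Thus $\bar p$ is the unique probability vector fixed by $\bar A$. Define

$$
H\triangleq\sum_k\bar p_k\bar\mu_kH_k,\qquad R\triangleq\sum_kp_{kk}\bar\mu_k^{(2)}R_k. \tag{10}
$$

Let $u_1,\dots,u_{2M}$ be orthonormal eigenvectors of $H$, with eigenvalues

$$
\frac{\bar\mu}{\kappa}\min_k\lambda_k\le h_1\le\dots\le h_{2M}\le\bar\mu\max_k\Lambda_k, \tag{11}
$$

and set $\rho_o\triangleq1-h_1$.

By (9), the synchronous version of a mixing network is also mixing, with $\bar p\bar p^{\mathsf T}$ in place of $P$. It has the same $H$, and its parameter (1) equals $\bar\mu\le\nu$. We write $R_{\rm async}\triangleq R$, and $R_{\rm sync}\triangleq\sum_k\bar p_k^2\bar\mu_k^2R_k$ for the corresponding matrix of the synchronous version.

**Theorem 1 (Comparison theorem).** *Let Assumptions 1–3 hold, and let $\bar A_2$ be primitive or, more generally, let the network be mixing.*

1. *There exist fusion coefficients with $\mathbb E\boldsymbol\pi_i=\bar p$ and $\mathbb E\boldsymbol\pi_i\boldsymbol\pi_i^{\mathsf T}=P$.*
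2. *For any such coefficients and small $\nu$, Table I holds. The MSD entries hold at every agent, and hence for the network average.*
3. *The matrix $R_{\rm async}-R_{\rm sync}$ is positive semi-definite and $O(\nu^2)$. The asynchronous MSD minus the synchronous MSD equals a nonnegative $O(\nu)$ term plus $O(\nu^{1+\gamma_o})$.*

Section III analyzes a single mixing network. Sections IV and V deduce Theorem 1, and Section V also shows when the degradation is strictly positive.

## III. Performance of a Mixing Network

### A. Second- and Fourth-Order Stability

**Lemma 2 (Moment bounds).** *For every $k$, let*

$$
\frac{\sqrt{\bar\mu_k^{(4)}}}{\bar\mu_k}<\frac{\lambda_k}{3\Lambda_k^2+4\alpha}. \tag{12}
$$

*Then $\mathbb E\|\boldsymbol x_{k,i}\|^4=O(\nu^2)$. Under the weaker condition $\bar\mu_k^{(2)}/\bar\mu_k<\lambda_k/(\Lambda_k^2+\alpha)$, we have $\mathbb E\|\boldsymbol x_{k,i}\|^2=O(\nu)$, $\rho(\mathcal F)<1$, and $\rho(\bar{\mathcal B})<1$.*

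*Proof.* See Appendix A. ∎

These are the two step-size conditions of [3]. Since $\rho(\bar{\mathcal B})<1$, the linearized model is asymptotically unbiased in all four implementations.

### B. Covariance Recursion over Pairs of Agents

We regard a $2MN\times2MN$ matrix as an array $X=(X_{k\ell})$ of $2M\times2M$ blocks, with norm $\|X\|\triangleq\max_{k,\ell}\|X_{k\ell}\|$. Define three linear maps on arrays:

$$
\begin{aligned}
(\mathcal TX)_{k\ell}&\triangleq\sum_{k',\ell'}\mathbb E[\boldsymbol a_{k'k}(i)\boldsymbol a_{\ell'\ell}(i)]\,X_{k'\ell'},\\
(\mathcal GX)_{k\ell}&\triangleq\bar\mu_kH_kX_{k\ell}+\bar\mu_\ell X_{k\ell}H_\ell,\\
(\mathcal SX)_{k\ell}&\triangleq\mathbb E[\boldsymbol\mu_k(i)\boldsymbol\mu_\ell(i)]\,H_kX_{k\ell}H_\ell.
\end{aligned}
$$

Independence and (8) give

$$
\mathcal F=\mathcal T(I-\mathcal G+\mathcal S),\qquad\|\mathcal G\|=O(\bar\mu),\qquad\|\mathcal S\|=O(\bar\mu\nu). \tag{13}
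$$

The coefficients of $\mathcal T$ are the entries of $\bar A_2$. Thus $\mathcal T$ is the transition operator of a Markov chain on pairs of agents, with stationary law $p$. Let

$$
\langle X\rangle\triangleq\sum_{k,\ell}p_{k\ell}X_{k\ell},
$$

let $\Pi X$ be the constant array whose blocks all equal $\langle X\rangle$, and put $\mathcal Q\triangleq\mathcal T-\Pi$.

The map $\mathcal T$ fixes constant arrays, and it preserves $\langle\cdot\rangle$ because $\bar A_2p=p$. Hence $\mathcal Q\Pi=\Pi\mathcal Q=0$. Mixing says that $\mathcal Q^j=\mathcal T^j-\Pi\to0$, so $\rho(\mathcal Q)<1$. Fix $r$ with $\rho(\mathcal Q)<r<1$. Then

$$
\sum_{j\ge0}r^{-j}\|\mathcal Q^j\|<\infty, \tag{14}
$$

and this sum does not depend on the step-sizes.

**Lemma 3 (Average and deviation).** *Let $0\le t\le1$, and let $X'=(\Pi+t\mathcal Q)(X-\mathcal GX+W)$ for arrays $X$ and $W$. Write $Z=\langle X\rangle$ and $D=X-\Pi X$, and define $Z'$ and $D'$ from $X'$ in the same way. Then*

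$$
D'=t\mathcal Q(D-\mathcal GX+W), \tag{15}
$$

$$
Z'=Z-HZ-ZH-\langle\mathcal GD\rangle+\langle W\rangle. \tag{16}
$$

*Proof.* Applying $I-\Pi$ to $X'$ gives (15), since $\mathcal QX=\mathcal QD$. Applying $\langle\cdot\rangle$ gives $Z'=Z-\langle\mathcal G\Pi X\rangle-\langle\mathcal GD\rangle+\langle W\rangle$. Both marginals of $P$ equal $\bar p$, so

$$
\langle\mathcal G\Pi X\rangle=\sum_{k,\ell}p_{k\ell}(\bar\mu_kH_kZ+\bar\mu_\ell ZH_\ell)=HZ+ZH. \qquad ∎
$$

By (14) and (15), the deviation is smaller than $X$ by a factor of order $\bar\mu$. In (16) it is multiplied by a second such factor, so the average behaves like the covariance of a single agent. The next two theorems make this precise.

### C. Steady-State MSD

**Theorem 2 (Steady-state MSD).** *For a mixing network, small $\nu$, and all $k,\ell$,*

$$
\boxed{\ \mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=\tfrac14\mathrm{Tr}(H^{-1}R)+O(\nu^{1+\gamma_o})\ } \tag{17}
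$$

*and $\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w_{\ell,i}\|^2=O(\nu^2)$.*

*Proof.* See Appendix B. ∎

### D. Convergence Rates

**Theorem 3 (Mean and mean-square rates).** *For a mixing network and small $\nu$,*

$$
\boxed{\ \rho(\mathcal F)=\rho_o^2+O(\bar\mu\nu),\qquad\rho(\bar{\mathcal B})=\rho_o+O(\bar\mu^2)\ } \tag{18}
$$

*In particular, both remainders are $O(\nu^2)$.*

*Proof.* See Appendix C. ∎

## IV. Comparison I: Networks vs. Fusion Centers

Independent copies of the vector in Lemma 1 provide fusion coefficients with the required moments. This proves part 1 of Theorem 1. It also shows that $P-\bar p\bar p^{\mathsf T}$ is a covariance matrix that annihilates $\mathbb 1$.

**Lemma 4 (Centralized performance).** *Consider any centralized solution (3), and define $H$ and $R$ by (10) with $P=\mathbb E\boldsymbol\pi_i\boldsymbol\pi_i^{\mathsf T}$. For small $\nu$, its MSD is given by (17), and*

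$$
\rho(\bar B)=\rho_o,\qquad\rho(F)=\rho_o^2+O(\nu^2).
$$

*If its parameters are deterministic, then $\rho(F)=\rho_o^2$.*

*Proof.* For $\boldsymbol A_i=\boldsymbol\pi_i\mathbb 1^{\mathsf T}$ we have $\bar A_2=p\mathbb 1^{\mathsf T}$, which is idempotent. This network is therefore mixing, and Theorems 2 and 3 apply. Its map $\mathcal F$ takes values in the constant arrays and acts on them as $F$, so $\rho(\mathcal F)=\rho(F)$. Next, $\bar B=I-H$ has spectral radius $\rho_o$ by (11). With deterministic parameters, $FZ=\bar BZ\bar B^*$, whose spectral radius is $\rho_o^2$. ∎

A network and a matching fusion center have the same $P$, and hence the same $H$ and $R$. Theorems 2 and 3 and Lemma 4 therefore give the two asynchronous columns of Table I.

## V. Comparison II: Random vs. Constant Parameters

Applying the same three results to the synchronous version leaves $H$ unchanged and replaces $R$ by $R_{\rm sync}$. This gives the other two columns and proves part 2 of Theorem 1. The next lemma proves part 3.

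**Lemma 5 (Cost of asynchrony).** *Let $\theta_k\triangleq\mathrm{Var}[\boldsymbol\pi_k(i)\boldsymbol\mu_k(i)]$. Then $0\le\theta_k\le\bar\mu\nu$ and $R_{\rm async}-R_{\rm sync}=\sum_k\theta_kR_k$. For both the distributed and the centralized solutions,*

$$
\mathrm{MSD}_{\rm async}-\mathrm{MSD}_{\rm sync}=\frac14\sum_k\theta_k\mathrm{Tr}(H^{-1}R_k)+O(\nu^{1+\gamma_o}). \tag{19}
$$

*The sum is nonnegative and $O(\nu)$. If some agent has $R_k\ne0$ and $\theta_k\ge c\,\bar\mu\nu$ for a fixed $c>0$, then the difference (19) is positive and of exact order $\nu$ as $\nu\to0$.*

*Proof.* By independence, $\theta_k=p_{kk}\bar\mu_k^{(2)}-\bar p_k^2\bar\mu_k^2$. Together with (8), this gives the first two claims, and Table I gives (19). The remaining claims follow from (11) and

$$
\mathrm{Tr}(R_k)/h_{2M}\le\mathrm{Tr}(H^{-1}R_k)\le\mathrm{Tr}(R_k)/h_1. \qquad ∎
$$

The last condition makes explicit the nondegeneracy behind the strict inequality in [3, Lemma 8]. There $p_{kk}>0$ and the step-size variances are taken to be positive and of order $\nu^2$, which suffices because $\theta_k\ge p_{kk}\mathrm{Var}[\boldsymbol\mu_k(i)]$. Some such condition is necessary: without gradient noise, all four MSDs are zero.

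## VI. A Case Study: On-Off Agents

Let $J_k(w)=\|w-w^o\|^2$ and $R_k=\sigma_k^2I_{2M}$. Suppose each step-size equals $\mu_0$ with a fixed probability $q\in(0,1)$ and is zero otherwise. Then $H=q\mu_0I_{2M}$ and $\nu=\mu_0/\sqrt q$. Up to $O(\nu^{1+\gamma_o})$, Table I gives

$$
\mathrm{MSD}_{\rm async}=\frac{M\mu_0}{2}\sum_kp_{kk}\sigma_k^2,\qquad
\mathrm{MSD}_{\rm sync}=\frac{Mq\mu_0}{2}\sum_k\bar p_k^2\sigma_k^2.
$$

For $N=1$, the mean-square rate is exactly

$$
\mathbb E(1-\boldsymbol\mu_1(i))^2=\rho_o^2+q^2(1-q)\nu^2.
$$

Hence the $O(\nu^2)$ remainder for the asynchronous mean-square rate cannot be improved in general.

## VII. Conclusion

The comparison theorem follows from a fourth-moment bound and the two identities in Lemma 3. To leading order, the combination policy affects performance only through the stationary law $P$ of a Markov chain on pairs of agents. A fusion center can reproduce $P$, which explains why it matches the network. The rates depend only on the marginal $\bar p$ of $P$, while the MSD also depends on its diagonal. Asynchrony therefore leaves the rates unchanged to first order and adds the variance term (19) to the MSD.

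## Appendix A: Proof of Lemma 2

Write $|\boldsymbol z|_m\triangleq(\mathbb E\|\boldsymbol z\|^m)^{1/m}$ and $s_k\triangleq(\bar\mu_k^{(4)})^{1/2}\le\nu\bar\mu_k$. With time indices omitted, the adaptation step is $\boldsymbol y_k=\boldsymbol f+\boldsymbol e$, where $\boldsymbol f=(I-\boldsymbol\mu_k\boldsymbol H_k)\boldsymbol x_k$ and $\boldsymbol e=\boldsymbol\mu_k\boldsymbol v_k$.

Expanding, and using $2\|\boldsymbol f\|\|\boldsymbol e\|\le\|\boldsymbol f\|^2+\|\boldsymbol e\|^2$, gives

$$
\|\boldsymbol f+\boldsymbol e\|^4\le\|\boldsymbol f\|^4+4\|\boldsymbol f\|^2\mathrm{Re}(\boldsymbol f^*\boldsymbol e)+8\|\boldsymbol f\|^2\|\boldsymbol e\|^2+3\|\boldsymbol e\|^4.
$$

The second term has zero mean, as is seen by conditioning on $\mathbb F_{i-1}$ and $\boldsymbol\mu_k$. By Cauchy–Schwarz, the mean of the rest is at most $(|\boldsymbol f|_4^2+4|\boldsymbol e|_4^2)^2$. Therefore

$$
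|\boldsymbol y_k|_4^2\le|\boldsymbol f|_4^2+4|\boldsymbol e|_4^2. \tag{20}
$$

Assumption 1 gives $\|\boldsymbol f\|^2\le(1-2\lambda_k\boldsymbol\mu_k+\Lambda_k^2\boldsymbol\mu_k^2)\|\boldsymbol x_k\|^2$, where the two factors are independent. By Minkowski's inequality and $\sqrt{1+z}\le1+z/2$,

$$
|\boldsymbol f|_4^2\le\Big(\sqrt{1-4\lambda_k\bar\mu_k+4\lambda_k^2\bar\mu_k^{(2)}}+\Lambda_k^2s_k\Big)|\boldsymbol x_k|_4^2\le(1-2\lambda_k\bar\mu_k+3\Lambda_k^2s_k)|\boldsymbol x_k|_4^2.
$$

By (4), $|\boldsymbol e|_4^2\le s_k(\alpha|\boldsymbol x_k|_4^2+2\sigma_v^2)$. Substituting both bounds into (20) and using (12), we obtain

$$
|\boldsymbol y_{k,i}|_4^2\le(1-\lambda_k\bar\mu_k)|\boldsymbol x_{k,i-1}|_4^2+\lambda_k\bar\mu_kK,\qquad K\triangleq\frac{8\sigma_v^2\nu}{\min_\ell\lambda_\ell}, \tag{21}
$$

where $0<\lambda_k\bar\mu_k<1$. For the combination step, convexity and independence give

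$$
\mathbb E\|\boldsymbol x_{k,i}\|^4\le\sum_\ell\bar a_{\ell k}\,\mathbb E\|\boldsymbol y_{\ell,i}\|^4\le\max_\ell\mathbb E\|\boldsymbol y_{\ell,i}\|^4.
$$

Hence the positive part of $\max_k|\boldsymbol x_{k,i}|_4^2-K$ decays geometrically. This proves the first claim.

For second moments, (4) implies $\mathbb E[\|\boldsymbol v_k\|^2\mid\mathbb F_{i-1}]\le\alpha\|\boldsymbol x_k\|^2+2\sigma_v^2$, so

$$
|\boldsymbol y_k|_2^2=|\boldsymbol f|_2^2+|\boldsymbol e|_2^2\le\big(1-2\lambda_k\bar\mu_k+(\Lambda_k^2+\alpha)\bar\mu_k^{(2)}\big)|\boldsymbol x_k|_2^2+2\sigma_v^2\bar\mu_k^{(2)}.
$$

Under the weaker condition, this gives (21) for $|\cdot|_2$, and we conclude as before.

Finally, the same argument with no noise and with constant Hessians $H_k$ shows that $\boldsymbol{\mathcal B}_j\cdots\boldsymbol{\mathcal B}_1x\to0$ in mean square for every $x\in\mathbb C^{2MN}$. Thus $\bar{\mathcal B}^jx\to0$ and $\mathcal F^j(xx^*)\to0$. The matrices $xx^*$ span all arrays, so both spectral radii are below one. ∎

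## Appendix B: Proof of Theorem 2

We twice use the following fact, obtained by unrolling the recursion. If $d_i=Ld_{i-1}+e_i$ and $\sum_j\|L^j\|<\infty$, then

$$
\limsup_i\|d_i\|\le\Big(\sum_{j\ge0}\|L^j\|\Big)\limsup_i\|e_i\|. \tag{22}
$$

*Second moments.* Let $X_i$ be the array with blocks $\mathbb E\boldsymbol x_{k,i}\boldsymbol x_{\ell,i}^*$, with average $Z_i$ and deviation $D_i$. Abbreviate $\boldsymbol x_k=\boldsymbol x_{k,i-1}$ and $\boldsymbol g_k=\boldsymbol H_{k,i-1}\boldsymbol x_k$. In (6), the cross terms involving the noise have zero mean, so

$$
\mathbb E\boldsymbol y_{k,i}\boldsymbol y_{\ell,i}^*=\mathbb E\boldsymbol x_k\boldsymbol x_\ell^*-\bar\mu_k\mathbb E\boldsymbol g_k\boldsymbol x_\ell^*-\bar\mu_\ell\mathbb E\boldsymbol x_k\boldsymbol g_\ell^*+\mathbb E[\boldsymbol\mu_k\boldsymbol\mu_\ell]\big(\mathbb E\boldsymbol g_k\boldsymbol g_\ell^*+\mathbb E\boldsymbol v_{k,i}\boldsymbol v_{\ell,i}^*\big).
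$$

By Lemma 2 and Hölder's inequality, error moments of total order $m\in(0,4]$ are $O(\nu^{m/2})$. With (8), this gives three estimates:

- Replacing $\boldsymbol g_k$ by $H_k\boldsymbol x_k$, and likewise $\boldsymbol g_\ell$, in the second and third terms costs $O(\bar\mu\nu^{3/2})$, by (7).
- Dropping the term in $\boldsymbol g_k\boldsymbol g_\ell^*$ costs $O(\bar\mu\nu^2)$.
- The noise term vanishes for $k\ne\ell$. For $k=\ell$, replacing $\mathbb E\boldsymbol v_{k,i}\boldsymbol v_{k,i}^*$ by $R_k$ costs $O(\bar\mu\nu^{1+\gamma_v/2})$, by (5).

Since $\boldsymbol A_i$ is independent of the $\boldsymbol y_{k,i}$, the combination step applies $\mathcal T$. Hence

$$
X_i=\mathcal T(X_{i-1}-\mathcal GX_{i-1}+W_i),\qquad W_i=\mathrm{diag}\{\bar\mu_k^{(2)}R_k\}+O(\bar\mu\nu^{1+\gamma_o}).
$$

This is the setting of Lemma 3 with $t=1$.

*The deviation.* Both $\mathcal GX_{i-1}$ and $W_i$ are $O(\bar\mu\nu)$. By (14), (15), and (22) with $L=\mathcal Q$,

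$$
D_i=O(\bar\mu\nu). \tag{23}
$$

*The average.* By (23), $\langle\mathcal GD_{i-1}\rangle=O(\bar\mu^2\nu)$, so (16) becomes

$$
Z_i=Z_{i-1}-HZ_{i-1}-Z_{i-1}H+R+O(\bar\mu\nu^{1+\gamma_o}).
$$

For each $m$, the scalar $d_i\triangleq u_m^*Z_iu_m-u_m^*Ru_m/(2h_m)$ therefore satisfies

$$
d_i=(1-2h_m)d_{i-1}+O(\bar\mu\nu^{1+\gamma_o}).
$$

For small $\nu$ we have $0<2h_m<1$. Then (22) and (11) give $d_i=O(\bar\mu\nu^{1+\gamma_o}/h_m)=O(\nu^{1+\gamma_o})$. Summing over $m$,

$$
\mathrm{Tr}\,Z_i=\tfrac12\mathrm{Tr}(H^{-1}R)+O(\nu^{1+\gamma_o}).
$$

By (23), every block of $X_i$ equals $Z_i+O(\nu^2)$. Both claims now follow from

$$
\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=\tfrac12\mathrm{Tr}\,X_{i,kk},\qquad
\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w_{\ell,i}\|^2=\tfrac12\mathrm{Tr}(X_{i,kk}+X_{i,\ell\ell}-X_{i,k\ell}-X_{i,\ell k}). \qquad ∎
$$

## Appendix C: Proof of Theorem 3

For $0\le t\le1$, let

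$$
\mathcal F_t\triangleq(\Pi+t\mathcal Q)(I-\mathcal G+t\mathcal S),
$$

so that $\mathcal F_1=\mathcal F$ by (13). The first factor equals $t\mathcal T+(1-t)\Pi$. It describes agents that use the network with probability $t$ and the fusion center otherwise.

*Locating the eigenvalues.* Suppose $\mathcal F_tX=\zeta X$, with $\|X\|=1$ and $|\zeta|\ge r$. Apply Lemma 3 with $X'=\zeta X$ and $W=t\mathcal SX=O(\bar\mu\nu)$. Iterating (15) and using (14) gives

$$
D=\sum_{j\ge1}(t\mathcal Q/\zeta)^j(W-\mathcal GX)=O(\bar\mu).
$$

Hence $\|Z\|\ge1/2$ for small $\nu$, and (16) reads $\zeta Z=Z-HZ-ZH+O(\bar\mu\nu)$. In the eigenbasis of $H$, this is

$$
(\zeta-1+h_m+h_n)\,u_m^*Zu_n=O(\bar\mu\nu)\qquad\text{for all }m,n.
$$

At least one of the entries $u_m^*Zu_n$ has modulus at least $\|Z\|/(2M)\ge1/(4M)$. So there is an $\varepsilon=O(\bar\mu\nu)$, independent of $t$, such that every eigenvalue of every $\mathcal F_t$ lies either in the disc $|\zeta|\le r$ or in one of the $4M^2$ discs

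$$
|\zeta-(1-h_m-h_n)|\le\varepsilon. \tag{24}
$$

For small $\nu$, the discs (24) are close to $1$ and disjoint from $|\zeta|\le r$. In particular,

$$
\rho(\mathcal F)\le1-2h_1+\varepsilon.
$$

*The matching lower bound.* By Lemma 3, the constant array with blocks $u_1u_1^*$ is an eigenvector of $\mathcal F_0$ with eigenvalue $1-2h_1$. The eigenvalues of a matrix that depends continuously on $t\in[0,1]$ can be listed as continuous functions of $t$ [13, Ch. II, Thm. 5.2]. Let $\zeta(t)$ be such a function with $\zeta(0)=1-2h_1$.

By continuity, $\zeta(t)$ stays in the union of the discs (24). Its real part thus ranges over an interval covered by $4M^2$ intervals of length $2\varepsilon$. Therefore

$$
\rho(\mathcal F)\ge\mathrm{Re}\,\zeta(1)\ge1-2h_1-8M^2\varepsilon.
$$

Since $\rho_o^2=1-2h_1+O(\bar\mu^2)$, the first relation in (18) follows.

*The mean rate.* Apply that relation to the synchronous version of the network, whose parameter (1) is $\bar\mu$. Its mean-square map is $X\mapsto\bar{\mathcal B}X\bar{\mathcal B}^*$, with spectral radius $\rho(\bar{\mathcal B})^2$. Hence $\rho(\bar{\mathcal B})^2=\rho_o^2+O(\bar\mu^2)$. Since $\rho_o\ge1/2$ for small $\nu$, taking square roots completes the proof. ∎

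## References

[1] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part I: Modeling and stability analysis," arXiv:1312.5434, 2013.

[2] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part II: Performance analysis," arXiv:1312.5438, 2013.

[3] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part III: Comparison analysis," arXiv:1312.5439, 2013.

[4] A. H. Sayed and X. Zhao, "Asynchronous adaptive networks," in *Cooperative and Graph Signal Processing*, Elsevier, 2018; arXiv:1511.09180.

[5] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Foundations and Trends in Machine Learning*, vol. 7, no. 4–5, pp. 311–801, 2014.

[6] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

[7] Y. Zgheib, M. Antonini, and R. Nassif, "Decentralized collaborative continual learning: A multi-objective minimization-based technique," arXiv:2610.10882, 2026.

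[8] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks," Parts I and II, arXiv:1312.7581 and arXiv:1312.7580, 2013.

[9] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956, 2014.

[10] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[11] F. Fagnani and S. Zampieri, "Randomized consensus algorithms over large scale networks," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 4, 2008.

[12] A. Tahbaz-Salehi and A. Jadbabaie, "Consensus over ergodic stationary graph processes," *IEEE Trans. Autom. Control*, vol. 55, no. 1, 2010.

[13] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
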